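# The Sample Cost of Primal-Dual Solutions for Mixing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiapkin and Gasnikov solve a mixing average-reward Markov decision process (MDP) in parallel by computing an $\varepsilon$-accurate primal-dual solution of its linear program. We determine how far the sample bounds for this task can be improved. Consider MDPs with $S\ge4$ states, $A\ge2S$ state-action pairs and mixing time at most a known $t\ge4$, and let $\varepsilon$ be below an absolute constant. Every algorithm must, in the worst case, sample some single pair $\Omega(St^2/\varepsilon^2)$ times. A non-adaptive algorithm needs $\Omega(SAt^2/\varepsilon^2)$ samples in total. Thus the parallel time and the preprocessing cost of their method are optimal for this task up to logarithms. Adaptivity does reduce the total. With $R$ rounds of sampling, $2\le R\le t/4$, the optimal number of samples is
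$$\tilde\Theta\Big(At/\varepsilon^2+St^2/\varepsilon^2+St\,(A/\varepsilon^2)^{1/R}\Big),$$
and with unlimited rounds it is given by the first two terms. We count samples only, not arithmetic.

## 1 INTRODUCTION

We study the linear program of an average-reward MDP with $S$ states, $A$ state-action pairs and mixing time at most $t$:
$$
\begin{aligned}
\min_{v\in[0,1],\ \|h\|_\infty\le4t}\ &v,\\
\text{s.t. }\ &r_{s,a}+\mathbf P_{s,a}h\le v+h(s)\quad\text{for all pairs }(s,a).
\end{aligned}\tag{1}
$$
The rewards are known. The transition matrix $\mathbf P$ is accessible only through a generative model, which returns a random successor of any requested pair.

A primal-dual solution of (1) contains more than a good policy. Its primal part bounds the reward of every policy, and its dual part is a nearly stationary flow that almost attains this bound. Wang (2017) and Jin and Sidford (2020) applied stochastic Mirror Descent to the saddle-point form of this linear program. The latter obtain expected duality gap $\varepsilon$ from $\tilde O(At^2/\varepsilon^2)$ sequential samples. As far as we know, this is the best earlier bound for the task.

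Tiapkin and Gasnikov (2022) assign a worker to each state-action pair. Each worker first estimates its row of $\mathbf P$ from $\tilde O(St^2/\varepsilon^2)$ samples, and a switching Mirror Descent then produces the primal and dual variables. The parallel time falls to $\tilde O(St^2/\varepsilon^2)$, but the total number of samples rises to $\tilde O(SAt^2/\varepsilon^2)$. They ask whether the total can be lowered while the method stays parallel.

If only a policy is wanted, the sample complexity is now understood. One batch of $\tilde O(t/\varepsilon^2)$ samples per pair suffices (Wang et al., 2024; Zurek and Chen, 2024, 2026), matching the lower bound of Jin and Sidford (2021). These results do not produce a primal-dual solution. This leaves the question: *what does a primal-dual solution of (1) cost, per worker and in total, and how many rounds of sampling does it need?*

**Our contribution.** The lower bounds below assume $S\ge4$, $A\ge2S$, $t\ge4$ and $\varepsilon\le1/110$.

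- The busiest worker needs $\Omega(St^2/\varepsilon^2)$ samples, and a one-round algorithm needs $\Omega(SAt^2/\varepsilon^2)$ in total. Both bounds match those of Tiapkin and Gasnikov up to logarithms.
- With unlimited rounds the optimal total is $\tilde\Theta((At+St^2)/\varepsilon^2)$. This improves the bound of Jin and Sidford (2020) by a factor $\min\{t,A/S\}$, up to logarithms. It also shows that a primal-dual solution is strictly harder to find than a policy when $A\ll St$.
- A limit of $R$ rounds, $2\le R\le t/4$, adds exactly the term $St(A/\varepsilon^2)^{1/R}$, up to logarithms. One algorithm attains the optimal total and the optimal load per worker simultaneously.

**Related techniques.** Our hard instances combine pointer chasing (Nisan and Wigderson, 1993) with the paired perturbations of Paninski (2008). Haghtalab et al. (2025) prove a trade-off with exponent $\Theta(1/R)$ for a different problem, realizable multi-distribution learning.

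Our primal step uses the leave-one-out idea of Agarwal et al. (2020) and a form of the total variance argument of Azar et al. (2013). One-sided Bellman inequalities also appear in Sidford et al. (2018) and Simchowitz and Jamieson (2019). Our dual step uses one generation of random walks to budget for the next, as Łącki et al. (2020) do for PageRank. The main new ingredient is Proposition 3, an inequality for arbitrary Markov chains that gives the sharp dependence on $t$.

**Paper organization.** Section 2 fixes the model and states the lower bounds. Section 3 builds the matching algorithm. Proofs omitted from the main text are in Appendix A.

**Notation.** Measures are row vectors and functions are column vectors. We write $\Delta$ for the set of distributions on the states, $e_s$ for a point mass, and $z_+=\max\{z,0\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(At/(\varepsilon\sigma))$, where $\sigma$ is the failure probability.

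## 2 LOWER BOUNDS

### 2.1 Setting

We use the model of Tiapkin and Gasnikov (2022). Action sets may differ between states, rewards lie in $[0,1]$, and $\hat{\mathbf I}$ is the $A\times S$ matrix whose row $(s,a)$ is $e_s$. Every stationary randomized policy $\pi$ has a transition matrix $\mathbf P^\pi$, a unique stationary distribution $\nu^\pi$ and an average reward $v^\pi$. The condition $t_{\rm mix}\le t$, for a known integer $t$, means that
$$\|x(\mathbf P^\pi)^t-\nu^\pi\|_1\le1/2\quad\text{for all }\pi\text{ and all }x\in\Delta.$$

Any two rows of $(\mathbf P^\pi)^t$ then have total variation distance at most $1/2$. Hence
$$\sum_{k\ge0}\|y(\mathbf P^\pi)^k\|_1\le2t\|y\|_1\quad\text{whenever }y\mathbf 1=0.\tag{2}$$

The Bellman equation $v^*+h^*(s)=\max_a(r_{s,a}+\mathbf P_{s,a}h^*)$ has a solution, where $v^*=\max_\pi v^\pi$ (Puterman, 1994, Section 8.4). For a greedy policy $\pi$ we have $h^*(s)-h^*(u)=\sum_k(e_s-e_u)(\mathbf P^\pi)^kr^\pi$. So (2) gives
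$$\max h^*-\min h^*\le2t.\tag{3}$$

The Lagrange dual function of (1), for $\mu\in\mathbb R_+^A$, is
$$\phi(\mu)=\mu r-(\|\mu\|_1-1)_+-4t\operatorname{res}(\mu),\qquad \operatorname{res}(\mu)=\|\mu(\hat{\mathbf I}-\mathbf P)\|_1 .$$

**Definition 1.** A triple $(v,h,\mu)$ with $v\in[0,1]$, $\|h\|_\infty\le4t$ and $\mu\ge0$ is an *$\varepsilon$-solution* if $v-\phi(\mu)\le\varepsilon$ and no constraint of (1) is violated by more than $\varepsilon$.

This is the criterion of Tiapkin and Gasnikov's Theorem 2 applied to (1). It is also the hypothesis under which they round $\mu$ to a policy.

In one *round*, an algorithm chooses a number of samples for every pair and then receives all of them. Its choices may depend on earlier rounds and on internal randomness. Computation is unrestricted.

### 2.2 Total Work, Load and Rounds

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $S\ge4$, $A\ge2S$, $t\ge4$ and $0<\varepsilon\le1/110$. Suppose an algorithm returns an $\varepsilon$-solution with probability at least $3/4$ on every MDP with $S$ states, $A$ pairs and $t_{\rm mix}\le t$. Let $W$ be its worst-case total number of samples, and $W_1$ its worst-case number of samples from one pair.*

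*(a) For any number of rounds, $W\ge cAt/\varepsilon^2$ and $W\ge W_1\ge cSt^2/\varepsilon^2$.*

*(b) With one round, $W\ge cSAt^2/\varepsilon^2$.*

*(c) With $R$ rounds, where $2\le R\le t/4$, $W\ge cR^{-3}St\,(A/\varepsilon^2)^{1/R}$.*

*Remark 1.* If a sample takes unit time, $W_1$ bounds the parallel time from below when each pair has one worker. So no method that meets Definition 1 improves the parallel time of Tiapkin and Gasnikov by more than logarithms.

*Remark 2.* The bounds do not come from a loose estimate of the mixing time. All hard instances have $t/4<t_{\rm mix}\le t$.

*Remark 3.* The bound on $W_1$ uses only the inequality $\phi(\mu)\ge v^*-2\varepsilon$. It therefore applies to the dual problem alone, and to the saddle-point gap of Jin and Sidford (2020).

## 3 A MATCHING ALGORITHM

In this section $\varepsilon,\sigma\in(0,1/2)$ and $\Lambda=C_0\log(At/(\varepsilon\sigma))$, where $C_0$ is a large absolute constant. We first treat one round. We then handle the primal and dual variables separately and combine them.

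### 3.1 One Round

The preprocessing of Tiapkin and Gasnikov already matches Theorem 1(b).

**Proposition 1.** *One round with $O(t^2(S+\log(A/\sigma))/\varepsilon^2)$ samples per pair gives an $\varepsilon$-solution with probability at least $1-\sigma$.*

*Proof.* By Hoeffding's inequality and a union bound over pairs and sign vectors, every row of the empirical matrix $\widetilde{\mathbf P}$ is within $\varepsilon/(4t)$ of the true row in $\ell_1$. Let $(h,\mu)$ be a saddle point of $\mu(r-(\hat{\mathbf I}-\widetilde{\mathbf P})h)$ over the box $\|h\|_\infty\le4t$ and the simplex. Its value $v$ lies in $[0,1]$. Replacing $\widetilde{\mathbf P}$ by $\mathbf P$ changes this function by at most $\varepsilon$ everywhere, which gives both conditions of Definition 1. $\square$

### 3.2 Primal Problem

Estimating one constraint at a general point of the box takes order $t^2/\varepsilon^2$ samples. A point that satisfies all constraints can be found with fewer. We solve the empirical problem and apply a slightly concave function to its solution. The concavity creates slack in proportion to the variance of each row.

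**Proposition 2.** *From $\lceil4096\,t\Lambda/\varepsilon^2\rceil$ samples per pair one can compute $(v,h)$ and a deterministic policy $\pi$ such that, with probability at least $1-\sigma/2$, the point $(v,h)$ is feasible for (1), $v\le v^*+\varepsilon/4$, and $v^\pi\ge v^*-\varepsilon/4$.*

The rate for $\pi$ is known (Wang et al., 2024; Zurek and Chen, 2024). We include it because the same proof gives it for unequal action sets.

### 3.3 Dual Problem

Fix $\pi$ and put $P=\mathbf P^\pi$. We identify $x\in\Delta$ with the measure that gives mass $x_s$ to the pair $(s,\pi(s))$, so that $\operatorname{res}(x)=\|x-xP\|_1$. We need $x$ with residual $O(\varepsilon/t)$.

The difficulty is to decide where to sample. A state that is rarely entered can still carry much mass if the chain keeps returning to it, and short simulations will miss such a state. We show that a single allocation handles all these returns at once.

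Let $H=2^J$ with $J\ge1$. For $0\le j\le J$, a *$j$-walk* follows $P$ and stops after each visit with probability $2^{-j}$. The starting point counts as a visit. For a $j$-walk from $u$, let $F_j(u,s)$ be the probability of visiting $s$, and let $G_j(u,s)$ be the expected number of visits. Put $g_j(s)=G_j(s,s)$ and $g=g_J$. The Markov property gives
$$G_j(u,s)=F_j(u,s)g_j(s),\qquad F_j(u,s)\ge F_j(u,z)F_j(z,s).\tag{4}$$
Define
$$w_s=\sum_{j=0}^J2^{-j}g_j(s)\,\Big|\Big\{u:F_j(u,s)\ge\tfrac1{8J}\Big\}\Big|,\qquad\Gamma=8J^2(1+\log S).$$
The term $j=0$ shows that $w_s\ge1$.

**Proposition 3.** *For every stochastic matrix $P$ there are sets of states $B_s$ such that*

*(i) $\sum_{u\notin B_s}P(s,u)\le6/g(s)$ for every $s$;*

*(ii) for every $x\in\Delta$, with an empty maximum read as zero,*
$$\sum_u\ \max_{s:\,u\in B_s}\frac{x_s}{w_s}\le\Gamma\,(1+H\operatorname{res}(x)).$$

The set $B_s$ consists of states from which a return to $s$ is likely. Transitions that leave it have small variance by (i), and transitions that stay in it are controlled by (ii). Together they give a uniform deviation bound.

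**Proposition 4.** *Let $K=32\Gamma+2400\Lambda$ and fix $\bar x\in\mathbb R_+^S$. Let row $s$ of $\widetilde P$ be the empirical distribution of*
$$n_s\ge KH^2\max\Big\{w_s,\ \frac{S\bar x_s}{12g(s)}\Big\}$$
*independent samples. With probability at least $1-2e^{-\Lambda}$, every $x\in\Delta$ with $x\le\bar x$ satisfies*
$$\|x(\widetilde P-P)\|_1\le\frac1H+\frac12\operatorname{res}(x).$$

### 3.4 Parallel Algorithm

We may assume $2\le R\le\lceil\log_2(A/\varepsilon^2)\rceil$, since further rounds change the bound below only by a constant factor. Fix a state $s_0$. Let $H=2^J$ be the smallest power of two that is at least $100t/\varepsilon$, and set
$$k=\lceil32J\Lambda\rceil,\qquad\beta=\lceil(A/\varepsilon^2)^{1/R}\rceil,$$
$$m_1=k+\Big\lceil\frac{\beta tS}{AH}\Big\rceil,\qquad m_{\ell+1}=\min\{\beta m_\ell,\max\{m_1,S\}\}.$$

A *batch* of walks is simulated from stored lists of samples. Each departure from $s$ uses the next entry in the list of $(s,\pi(s))$. Every batch starts reading at the beginning of the lists.

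**Algorithm 1: Primal-dual solution in $R$ rounds**

1. **Round 1.** Every worker draws the samples for Proposition 2 and a separate list of $3m_1H$ samples.
2. Compute $(v,h)$ and $\pi$ by Proposition 2.
3. For each $u$ and $0\le j\le J$, simulate a batch of $k$ $j$-walks from $u$. Let $\widehat G_j(u,s)$ be their average number of visits to $s$. Put
$$\bar g(s)=4\widehat G_J(s,s),\qquad\bar w_s=32J\sum_{j=0}^J2^{-j}\sum_u\widehat G_j(u,s).$$
4. Simulate a batch of $m_1$ $J$-walks from $s_0$. Let $Y_1(s)$ be their total number of visits to $s$.
5. **Rounds $\ell=2,\dots,R-1$.** Worker $(s,\pi(s))$ draws a new list of $\lceil6(m_\ell/m_{\ell-1})(Y_{\ell-1}(s)+\Lambda\bar g(s))\rceil$ samples. Simulate a batch of $m_\ell$ $J$-walks from $s_0$, with visit counts $Y_\ell$.
6. **Round $R$.** Put $T=m_{R-1}H$ and $\bar x_s=2(Y_{R-1}(s)+\Lambda\bar g(s))/T$. Worker $(s,\pi(s))$ draws
$$n_s=\big\lceil KH^2\big(\bar w_s+S\bar x_s/\bar g(s)\big)\big\rceil$$
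new samples, which form row $s$ of $\widetilde P$.
7. Return $(v,h,\hat x)$, where $\hat x$ minimizes $\|x-x\widetilde P\|_1$ over $x\in\Delta$ with $x\le\bar x$.

The algorithm stops with an arbitrary output if a list runs out, if step 7 is infeasible, or if a request would exceed the bounds of the next theorem.

**Theorem 2.** *Let $R\ge2$, $\varepsilon,\sigma\in(0,1/2)$ and $t_{\rm mix}\le t$. With probability at least $1-\sigma$, Algorithm 1 returns an $\varepsilon$-solution that violates no constraint. It uses at most $R$ rounds and*
$$\tilde O\Big(\frac{At}{\varepsilon^2}+\frac{St^2}{\varepsilon^2}+St\Big(\frac A{\varepsilon^2}\Big)^{1/R}\Big)\tag{5}$$
*samples. No worker draws more than $\tilde O(St^2/\varepsilon^2)$ of them.*

*Remark 1.* Under the assumptions of Theorem 1, bound (5) is optimal up to logarithms if $2\le R\le t/4$ or $R\ge\log_2(A/\varepsilon^2)$. Indeed, for $R\ge\log_2(A/\varepsilon^2)$ the third term is at most $2St$. For smaller $R$ the factor $R^3$ in Theorem 1(c) is polylogarithmic.

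*Remark 2.* A second round already replaces $SAt^2/\varepsilon^2$ by $(At+St^2)/\varepsilon^2+St\sqrt A/\varepsilon$.

*Proof.* **Visit counts.** Let $Y$ count the visits to $s$ of $m$ independent $j$-walks from $u$. Write $F=F_j(u,s)$ and $b=g_j(s)$. A walk that reaches $s$ visits it a geometric number $Z\ge1$ of times, with mean $b$, and
$$\mathbb Ee^{\lambda Z}=\big(1-b(1-e^{-\lambda})\big)^{-1}.$$
This is at most $2$ for $\lambda=1/(2b)$ and at most $1/2$ for $\lambda=-1/b$. Hence $\mathbb Ee^{Y/(2b)}\le e^{mF}$ and $\mathbb Ee^{-Y/b}\le e^{-mF/2}$. With probability at least $1-2e^{-\Lambda}$,
$$\tfrac12\mathbb EY-b\Lambda\le Y\le2\mathbb EY+2b\Lambda.\tag{6}$$
In particular, $\mathbb EY/4\le Y\le3\mathbb EY$ if $mF\ge4\Lambda$. The same bounds hold for the total length of the batch, with $F=1$ and $b=2^j$.

Condition on $\pi$ and extend all lists to infinite ones. Each batch then consists of independent walks. The number of pairs formed by a batch and a state is polynomial in $At/\varepsilon$. So, with probability at least $1-\sigma/4$, inequality (6) holds for all visit counts and all lengths. We work on this event and on the event of Proposition 2. Then
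$$g\le\bar g\le12g,\qquad\bar w\ge w,\qquad\sum_s\bar w_s\le96J(J+1)S,\qquad\sum_sY_\ell(s)\le3m_\ell H.$$

No batch of round 1 has length above $3m_1H$. For later rounds, two applications of (6) give
$$Y_\ell(s)\le4\frac{m_\ell}{m_{\ell-1}}\big(Y_{\ell-1}(s)+\Lambda g(s)\big)+2\Lambda g(s).$$
Thus no list runs out.

**Accuracy.** Let $x^\circ=G_J(s_0,\cdot)/H\in\Delta$. Since $x^\circ-x^\circ P=(e_{s_0}-x^\circ P)/H$, we have $\operatorname{res}(x^\circ)\le2/H$. Since $\mathbb EY_{R-1}=Tx^\circ$, inequality (6) gives $x^\circ\le\bar x$.

Proposition 4 applies conditionally on the first $R-1$ rounds, and it fails with probability at most $\sigma/4$. Applied to $x^\circ$, it shows that the minimum in step 7 is at most $4/H$. Applied to $\hat x$, it gives $\operatorname{res}(\hat x)\le5/H+\operatorname{res}(\hat x)/2$. So $\operatorname{res}(\hat x)\le10/H$.

By (2), $\|\hat x-\nu^\pi\|_1\le2t\operatorname{res}(\hat x)$. Therefore
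$$\phi(\hat x)\ge v^\pi-5t\operatorname{res}(\hat x)\ge v^*-\varepsilon/4-\varepsilon/2\ge v-\varepsilon.$$

**Samples.** Round 1 takes $\tilde O(t/\varepsilon^2+\beta tS/A)$ samples per pair. Since $\beta\le2\sqrt A/\varepsilon$, this respects both claimed bounds.

Applying (2) to $e_s-e_{s_0}$ gives $g(s)\le G_J(s_0,s)+2t$, and so $\sum_sg(s)\le H+2tS$. A middle round therefore takes $O(m_\ell H+\beta\Lambda tS)$ samples in total. It takes $O(m_\ell H)$ per worker, because $g\le H$. Both quantities are within the claimed bounds, as $m_\ell\le\max\{m_1,S\}$.

In the last round each ratio $\bar x_s/\bar g(s)$ is at most $7$, and the ratios sum to at most $6+2S\Lambda/T$. So this round takes $\tilde O(SH^2)$ samples per worker and $\tilde O(SH^2+S^2H^2/T)$ in total. Finally,
$$T\ge\min\Big\{SH,\ \frac{\beta^{R-1}tS}A\Big\}\ge\min\Big\{SH,\ \frac{tS}{\beta\varepsilon^2}\Big\}.$$
Hence $S^2H^2/T=O(SH+\beta tS)$, which proves (5). $\square$

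## 4 CONCLUSION

For the primal-dual solution that they compute, the parallel time of Tiapkin and Gasnikov is optimal up to logarithms. Their total number of samples is likewise the best possible for a single round. A few adaptive rounds reduce the total without increasing the load per worker beyond logarithms, and Theorems 1 and 2 determine by how much.

Three questions remain.

Can the arithmetic work be made proportional to (5)? We do not bound the computation done by the head node.

What is the exact trade-off for $t/4<R<\log_2(A/\varepsilon^2)$? This range is nonempty only when $t$ is at most logarithmic, and Theorem 1(c) does not cover it.

Do the lower bounds persist when all states have equally many actions? Our instances place most of the actions at one state.

## A MISSING PROOFS

### A.1 Proof of Theorem 1

**Lemma 1.** *Every $\varepsilon$-solution satisfies $|v-v^*|\le\varepsilon$, $\mu r\ge v^*-2\varepsilon$ and $\operatorname{res}(\mu)\le\varepsilon/t$.*

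*Proof.* Averaging the constraints under an optimal stationary distribution gives $v\ge v^*-\varepsilon$. Hence $\mu r\ge\phi(\mu)\ge v^*-2\varepsilon$.

By (3) we can shift $h^*$ so that $\|h^*\|_\infty\le t$. The Bellman equation then gives $\mu r\le v^*\|\mu\|_1+t\operatorname{res}(\mu)$. Since $0\le v^*\le1$, it follows that $\phi(\mu)\le v^*-3t\operatorname{res}(\mu)$. This bounds the residual and also gives $v\le v^*+\varepsilon$. $\square$

**Common structure.** Put $\alpha=2/t\le1/2$. Every instance has a *root* state with reward $0$ and $N_0=A-S+1\ge A/2$ actions. All other states have one action. Every row puts mass at least $\alpha$ on the root. So $t_{\rm mix}\le t$, because $2(1-\alpha)^t<1/2$.

States not otherwise described have reward $0$, move to the root with probability $\alpha$, and otherwise stay put. There is always at least one such state. It has stationary mass zero, which gives $t_{\rm mix}>t/4$.

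**The tree instance.** Let $1\le R\le\min\{S,t\}/4$ and $n=\lfloor(S-2)/(R+1)\rfloor\ge S/(8R)$. Choose $p\in[R\alpha,1/2]$ and positive integers $d_1,\dots,d_R$ whose product is at most $n$. Put
$$\theta=\frac{110R\varepsilon}{tp}\le55\varepsilon\le\frac12.$$

Take a tree of depth $R$ in which each node of depth $j-1$ has $d_j$ children. A node of depth $j$, for $1\le j<R$, owns a *pool* of $\lfloor n/(d_1\cdots d_j)\rfloor$ states. The number $N_j$ of states at that depth thus lies in $[n/2,n]$. A leaf $z$ owns two states, $z^+$ and $z^-$. All these states have reward $1$, and there are at most $S-2$ of them.

The following hidden choices are uniform and independent.

- One root action $u_0$ is *good*. It is associated with the top node of the tree.
- Let $u$ be the good action or a pool state, and let $z$ be a child of its node. If $z$ is not a leaf, $\chi(u,z)$ is a state in the pool of $z$. If $z$ is a leaf, $\chi(u,z)$ is a sign.

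To *advance* from $u$, pick a uniform child $z$. If $z$ is not a leaf, move to $\chi(u,z)$. If $z$ is a leaf, move to $z^\pm$ with probability $(1\pm\theta\chi(u,z))/2$. Advancing from a leaf state means moving to the root.

The good action advances with probability $p$ and otherwise stays at the root. The other root actions always stay. Each pool or leaf state advances with probability $p$, returns to the root with probability $\alpha$, and otherwise stays.

Independently of the instance and the algorithm, draw a uniform path $z_1,\dots,z_R$ down the tree. Define $u_j=\chi(u_{j-1},z_j)$ for $1\le j<R$, and let $\xi=\chi(u_{R-1},z_R)$. Let $X$ be the number of samples of $u_{R-1}$ that advance to $z_R$ during the whole run. Put $k_0=\lfloor1/(150\theta^2)\rfloor$.

**Lemma 2.** *An algorithm as in Theorem 1, with any number of rounds, has $\Pr[X>k_0]\ge1/8$.*

*Proof.* We first show that an $\varepsilon$-solution reveals most of the signs. Let $\mu_j$ be the restriction of $\mu$ to depth $j$, with $\mu_0=\mu(u_0)$. Let $Q_j$ be the stochastic matrix of an advance into depth $j$. On depth $j\ge1$, the vector $\mu(\hat{\mathbf I}-\mathbf P)$ equals $(p+\alpha)\mu_j-p\mu_{j-1}Q_j$. Put $\omega=p/(p+\alpha)$ and $\delta=\varepsilon/(tp)$. Summing the errors over depths and using Lemma 1,
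$$\|\mu_j-\mu_0\omega^jQ_1\cdots Q_j\|_1\le\operatorname{res}(\mu)/p\le\delta.\tag{7}$$

Under the good action, a stay at the root lasts $1/p$ steps on average, and an excursion from it lasts at least $1/(2p)$ on average. So $v^*\ge1/3$. Lemma 1 and (7) give $1/3-2\varepsilon\le\mu r\le R(\mu_0+\delta)$. Since $R\delta\le\varepsilon/2$, we get $\mu_0\ge1/(4R)$. Also $\omega^R\ge1/e$, so $\mu_0\omega^R\ge1/(11R)$.

Guess $\xi$ by the sign of $\mu(z_R^+)-\mu(z_R^-)$, counting a tie as an error. Each leaf where this guess fails contributes at least $\mu_0\omega^R\theta/(d_1\cdots d_R)$ to (7) with $j=R$. The fraction of such leaves is therefore at most $11R\delta/\theta=1/10$. So the guess is correct with probability at least $\frac34\cdot\frac9{10}=0.675$.

Now condition on the path and on all hidden choices except $\xi$. The run depends on $\xi$ only through $X$ coins, each with success probability $(1+\theta\xi)/2$. Simulate the run with $k_0$ coins, and abort if more are needed. The Kullback–Leibler divergence between the two coin laws is at most $3\theta^2$. By Pinsker's inequality, any test based on $k_0$ coins is correct with probability at most
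$$\tfrac12+\tfrac12\sqrt{3k_0\theta^2/2}\le0.55.$$
Hence $\Pr[X>k_0]\ge0.675-0.55=1/8$. $\square$

**Lemma 3.** *An algorithm with $R$ rounds and at most $W$ samples has*
$$\Pr[X>k_0]\le\sum_{j=1}^{R-1}\frac{Wp}{N_{j-1}d_j}+\frac{150\theta^2Wp}{N_{R-1}d_R}.$$

*Proof.* Let $X_j$ count the samples of $u_{j-1}$ that advance to $z_j$ in rounds $1,\dots,j$. Thus $X_R=X$. Put $X_0=0$. We claim that, for $0\le j<R$,
$$\mathbb E\big[X_{j+1}\mathbb I\{X_j=0\}\big]\le\frac{Wp}{N_jd_{j+1}}.\tag{8}$$
For $j=0$ this holds because the requests of the first round are independent of $u_0$.

Let $j\ge1$. Let $\mathcal T$ consist of the algorithm's internal randomness and the results of its first $j$ rounds. For a state $u$ of depth $j$ and a child $z$ of its node, define
$$\bar X(u,z)=\#\{\text{advances from }u\text{ to }z\text{ in }\mathcal T\}+\frac p{d_{j+1}}\,\#\{\text{requests for }u\text{ in round }j+1\}.$$
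This is a function of $\mathcal T$. Given $\mathcal T$, the path and all hidden choices, the mean of $X_{j+1}$ is $\bar X(u_j,z_{j+1})$. Also $\mathbb E\sum_{u,z}\bar X(u,z)\le Wp$, since each requested sample advances with probability $p$.

If $X_j=0$, the likelihood of $\mathcal T$ does not depend on $\chi(u_{j-1},z_j)$. So, given $\mathcal T$, the path and all other hidden choices, $u_j$ is still uniform in its pool. The left side of (8) is therefore at most the expected average of $\bar X(u,z_{j+1})$ over $u$ in the pool of $z_j$. The path is uniform and independent of $\mathcal T$. Averaging over it gives the mean of $\bar X$ over all $N_jd_{j+1}$ pairs $(u,z)$, which proves (8).

If $X_R>k_0$, then either $X_{R-1}=0$, or some $1\le j<R$ has $X_{j-1}=0$ and $X_j\ge1$. Apply Markov's inequality and (8) to each of these events. $\square$

*Proof of Theorem 1.* **The bound $At/\varepsilon^2$.** This is the usual testing argument (compare Jin and Sidford, 2021). Use one rewarding state, which has reward $1$, returns to the root with probability $\alpha$ and otherwise stays. In the null instance, every root action moves to this state with probability $\alpha/2$ and otherwise stays. In alternative $b$, action $b$ moves with probability $(1+20\varepsilon)\alpha/2$ instead.

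The optimal rewards are $1/3$ and $(1+20\varepsilon)/(3+20\varepsilon)$, which differ by more than $2\varepsilon$. By Lemma 1, the laws of the two runs have total variation distance at least $1/2$. Their divergence is then at least $1/2$. Under the null instance some action $b$ is sampled at most $W/N_0$ times in expectation. Each such sample contributes at most $400\varepsilon^2\alpha$ to the divergence. So $W\ge N_0/(800\varepsilon^2\alpha)$.

**The bound on $W_1$, and part (b).** Take the tree instance of depth $1$ with $d_1=n$ and $p=1/2$. Then $\theta=220\varepsilon/t$. For any number of rounds, $\mathbb EX\le W_1p/n$. Lemma 2 and Markov's inequality give
$$1/8\le150\theta^2W_1p/n,$$
which completes (a). For one round, Lemma 3 gives the same inequality with $W/N_0$ in place of $W_1$. This proves (b).

**Part (c).** If $S<4R$, the claim follows from (a). Otherwise take $p=2R/t$, so that $\theta=55\varepsilon$. Let $W'=\max\{W,At/\varepsilon^2\}$. By (a), $W'=O(W)$. Choose
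$$d_j=\Big\lceil\frac{10RW'p}{N'_{j-1}}\Big\rceil\ \ (j<R),\qquad d_R=\Big\lceil\frac{1500R\theta^2W'p}{N'_{R-1}}\Big\rceil,$$
where $N'_0=A/2$ and $N'_j=n/2$ for $j\ge1$.

Suppose that $d_1\cdots d_R\le n$. Then the tree instance exists and has $N_j\ge N'_j$. Lemma 3 gives $\Pr[X>k_0]\le1/10$, which contradicts Lemma 2.

So the product exceeds $n$. Every quantity inside a ceiling is at least $1$, and hence
$$n<d_1\cdots d_R\le\frac{150\theta^2}{An^{R-1}}\Big(\frac{80R^2W'}t\Big)^R.$$
It follows that
$$W'\ge\frac{nt}{80R^2}\Big(\frac A{150\theta^2}\Big)^{1/R}.$$
Together with $n\ge S/(8R)$, this gives (c). $\square$

### A.2 Proof of Proposition 2

Put $\zeta=\varepsilon/32$, $\eta=\zeta/(4t)$ and $\psi(z)=z-\eta z^2$. We apply $\psi$ coordinatewise. It maps $[0,2t]$ into itself and is $2$-Lipschitz on $[-2t,2t]$. Let $\widetilde{\mathbf P}$ be the empirical matrix, built from $n\ge\Lambda/(\eta\zeta)$ samples per pair.

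**Lemma 4.** *Fix a pair $(s,a)$ and a function $f$ with $\|f\|_\infty\le2t$. Each of the inequalities*
$$\widetilde{\mathbf P}_{s,a}\psi(f)\le\mathbf P_{s,a}f+\zeta,\qquad\mathbf P_{s,a}\psi(f)\le\widetilde{\mathbf P}_{s,a}f+\zeta$$
*fails with probability at most $e^{-\Lambda}$.*

*Proof.* For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$ and $e^{-z}\le1-z+z^2$. So for one sample, $\mathbb Ee^{\eta\psi(f)}\le e^{\eta\mathbb Ef}$ and $\mathbb Ee^{-\eta f}\le e^{-\eta\mathbb E\psi(f)}$. Multiply over the $n$ samples and apply Markov's inequality. $\square$

**Lemma 5.** *Let $q,q'\in\Delta$, $h\in[0,2t]^S$, $b\in[0,1]$ and $v,\zeta'\ge0$. Put $f=h-h(s)\mathbf 1$. If $b+qh\le v+h(s)$ and $q'\psi(f)\le qf+\zeta'$, then*
$$b+q'\psi(h)\le v+\zeta'+\zeta+\psi(h(s)).$$

*Proof.* Let $\lambda=1-2\eta h(s)\in[1-\zeta,1]$. Then
$$\psi(h)-\psi(h(s))\mathbf 1=\lambda f-\eta f^2\le\lambda\psi(f).$$
The $q'$-average of the right side is at most $\lambda(v-b+\zeta')$. This is at most $v-b+\zeta'+\zeta$, because $v-b+\zeta'\ge-1$. $\square$

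*Proof of Proposition 2.* Fix $b\in[0,1]^A$, and let $\operatorname{opt}$ be either $\max$ or $\min$. Call $(v,h)$, with $v\ge0$ and $h\in[0,2t]^S$, *feasible for $\mathbf Q$* if
$$\operatorname{opt}_a\,(b_{s,a}+\mathbf Q_{s,a}h)\le v+h(s)\quad\text{for all }s.\tag{9}$$
Each inequality in (9) is preserved by pointwise minima and by adding a constant to $h$. So for fixed $v$ the feasible set, if nonempty, has a least element by compactness.

Let $\hat v$ be the smallest nonnegative multiple of $\zeta$ for which some $h$ is feasible for $\widetilde{\mathbf P}$. Let $\hat h$ be the least such $h$. Taking $h=0$ shows that $\hat v\le1+\zeta$.

**From the true model to the empirical one.** Suppose a fixed $(v_0,h_0)$ is feasible for $\mathbf P$. Apply the first inequality of Lemma 4 to $h_0-h_0(s)\mathbf 1$ at every pair. By Lemma 5, $(v_0+2\zeta,\psi(h_0))$ is feasible for $\widetilde{\mathbf P}$. Hence $\hat v\le v_0+3\zeta$.

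**From the empirical model to the true one.** Let $h^{s,v,y}$ be the least $h\in[0,2t]^S$ that has $h(s)\ge y$ and satisfies (9) for $\widetilde{\mathbf P}$ at all states other than $s$. Set it to zero if there is no such $h$. It is independent of the samples drawn at $s$.

Apply the second inequality of Lemma 4 to $h^{s,v,y}-h^{s,v,y}(s)\mathbf 1$. Do this for every pair $(s,a)$ and all multiples $v\in[0,1+\zeta]$ and $y\in[0,2t]$ of $\zeta$. This involves $O(At/\varepsilon^2)$ events.

Now fix $s$ and take $y=\hat h(s)$. Then $h^{s,\hat v,y}\le\hat h$, with equality at $s$. By monotonicity, $h^{s,\hat v,y}$ also satisfies (9) at $s$. So it equals $\hat h$.

Round $y$ down to a multiple $y'$ of $\zeta$, and let $h'=h^{s,\hat v,y'}$. Then $h'\le\hat h$. The function $\min\{\hat h,h'+\zeta\mathbf 1\}$ is admissible in the definition of $h^{s,\hat v,y}$, so $\hat h\le h'+\zeta\mathbf 1$.

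Thus $f=\hat h-\hat h(s)\mathbf 1$ is uniformly within $\zeta$ of a function covered by our events. It follows that
$$\mathbf P_{s,a}\psi(f)\le\widetilde{\mathbf P}_{s,a}f+4\zeta\quad\text{for all }a.$$
By Lemma 5, every pair with $b_{s,a}+\widetilde{\mathbf P}_{s,a}\hat h\le\hat v+\hat h(s)$ satisfies
$$b_{s,a}+\mathbf P_{s,a}\psi(\hat h)\le\hat v+5\zeta+\psi(\hat h(s)),\tag{10}$$
and $\hat v+5\zeta\le v_0+\varepsilon/4$.

**Two applications.** First take $b=r$, $\operatorname{opt}=\max$ and $(v_0,h_0)=(v^*,h^*-\min h^*)$, which is allowed by (3). Then (10) holds for all pairs. Return $(v,h)=(\hat v+5\zeta,\psi(\hat h))$, or the feasible point $(1,0)$ if this $v$ exceeds $1$.

Next take $b=\mathbf 1-r$, $\operatorname{opt}=\min$ and $(v_0,h_0)=(1-v^*,\max h^*-h^*)$. Let $\pi(s)$ attain the minimum in (9) for $\widetilde{\mathbf P}$ and $\hat h$. Averaging (10) over the pairs $(s,\pi(s))$ under $\nu^\pi$ gives $1-v^\pi\le1-v^*+\varepsilon/4$.

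For large $C_0$, all the events used hold together with probability at least $1-\sigma/2$. $\square$

### A.3 Proof of Proposition 3

Put $\kappa=1/(4J)$. The *scale* of a state $s$ is the largest $j<J$ such that $g_{j+1}(s)\ge(1+1/J)g_j(s)$.

If there is no such $j$, then $g(s)\le e$ because $g_0(s)=1$. In this case put $B_s=\emptyset$, and (i) holds.

If $s$ has scale $j$, then $g(s)\le e\,g_{j+1}(s)$. Define
$$B_s=\{u:F_{j+1}(u,s)\ge\tfrac12\},\quad D_s=\{u:F_{j+1}(u,s)\ge\kappa\},\quad D'_s=\{u:F_{j+1}(u,s)\ge\tfrac\kappa2\}.$$
The probability that a $(j+1)$-walk from $s$ never returns is
$$\frac1{g_{j+1}(s)}=1-(1-2^{-j-1})\sum_uP(s,u)F_{j+1}(u,s)\ge\frac12\sum_{u\notin B_s}P(s,u).$$
Since $2e\le6$, this proves (i). Part (ii) needs two lemmas.

**Lemma 6.** *If $s$ has scale $j$, a $j$-walk from $s$ stays in $D_s$ with probability at least $\kappa$.*

*Proof.* Call this probability $q$. Generate a $(j+1)$-walk from $s$ by marking each visit with probability $2^{-j}$ and stopping at each marked visit with probability $1/2$. The part up to and including the first marked visit is a $j$-walk. So the expected number of later visits to $s$ is
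$$g_{j+1}(s)-g_j(s)\ge\frac{g_{j+1}(s)}{J+1}\ge2\kappa g_{j+1}(s).$$

If the $j$-walk stays in $D_s$, the conditional expectation of the number of later visits is at most $g_{j+1}(s)$. Otherwise, apply the Markov property at its first arrival outside $D_s$. By (4), the expected number of visits to $s$ from then on is at most $\kappa g_{j+1}(s)$. Hence $2\kappa\le q+\kappa$. $\square$

**Lemma 7.** *For every state $z$ and every $j<J$,*
$$\sum_u\ \max_{s\text{ of scale }j:\ u\in B_s}\frac{F_j(z,s)}{|D'_s|}\le\frac{1+\log S}\kappa.$$

*Proof.* Run a $j$-walk from $z$. Call a state $s$ of scale $j$ *anchored* if the walk visits $s$ and stays in $D_s$ from its first visit onward. By Lemma 6, this has probability at least $\kappa F_j(z,s)$.

List the anchored states as $s_1,s_2,\dots$ in reverse order of first visit. For $i\le l$ we have $s_i\in D_{s_l}$, and so $B_{s_i}\subseteq D'_{s_l}$ by (4). Therefore $|D'_{s_l}|\ge|U_l|$, where $U_l=B_{s_1}\cup\dots\cup B_{s_l}$ and $U_0=\emptyset$.

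If $u\in U_l\setminus U_{l-1}$, every anchored $s$ with $u\in B_s$ has index at least $l$. Consequently,
$$\sum_u\ \max_{s\text{ anchored}:\ u\in B_s}\frac1{|D'_s|}\le\sum_l\frac{|U_l|-|U_{l-1}|}{|U_l|}\le1+\log S.$$
Take expectations, and use that a maximum of expectations is at most the expectation of the maximum. $\square$

*Proof of Proposition 3(ii).* Let $\gamma_j=1-2^{-j}$, so that $G_j=(I-\gamma_jP)^{-1}$. Let $y^j$ be the coordinatewise absolute value of $x(I-\gamma_jP)$. Then $x\le y^jG_j$ and $\|y^j\|_1\le2^{-j}+\operatorname{res}(x)$.

If $s$ has scale $j$, the term $j+1$ in the definition of $w_s$ gives $w_s\ge2^{-j-1}g_j(s)|D'_s|$. By (4),
$$\frac{x_s}{w_s}\le2^{j+1}\sum_zy^j_z\,\frac{F_j(z,s)}{|D'_s|}.$$
By Lemma 7, the states of scale $j$ contribute at most $2(1+H\operatorname{res}(x))(1+\log S)/\kappa$ to the left side of (ii). Summing over the $J$ scales finishes the proof. $\square$

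### A.4 Proof of Proposition 4

We use one consequence of the bound $e^z\le1+z+z^2$ for $|z|\le1$. Suppose independent centered variables are bounded in absolute value by $1/\lambda$ and have total variance at most $V$. Then their sum exceeds $\lambda V+L/\lambda$ with probability at most $e^{-L}$.

Split the row $n_s(\widetilde P-P)(s,\cdot)$ as $E'_s+E''_s$, where $E'_s$ is supported outside $B_s$ and $E''_s$ inside it. We bound sums over sets of rows and then use the identity
$$\sum_sz_sM_s=\int_0^{\max z}\ \sum_{s:\,z_s>\tau}M_s\,d\tau\qquad(z\ge0).\tag{11}$$

**Transitions outside $B_s$.** Fix a set of states $U$ and a sign vector $\xi$. The quantity $\sum_{s\in U}g(s)E'_s\xi$ is a sum of independent centered variables bounded by $2H$. By Proposition 3(i), its variance is at most $6\sum_{s\in U}n_sg(s)$.

Take $\lambda=1/(48H)$ and $L=2S+\Lambda\le2S\Lambda$, and use a union bound over the $4^S$ choices of $(U,\xi)$. With probability at least $1-e^{-\Lambda}$, every $U$ satisfies
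$$\Big\|\sum_{s\in U}g(s)E'_s\Big\|_1\le\frac1{8H}\sum_{s\in U}n_sg(s)+96HS\Lambda.$$
Apply (11) with $z_s=x_s/(n_sg(s))$, which is at most $12/(KH^2S)$. This gives
$$\Big\|\sum_s\frac{x_s}{n_s}E'_s\Big\|_1\le\frac1{8H}+\frac{1152\Lambda}{KH}.\tag{12}$$

**Transitions inside $B_s$.** For nonempty $U$, put $B(U)=\bigcup_{s\in U}B_s$. For a sign vector $\xi$ on $B(U)$, the quantity $\sum_{s\in U}E''_s\xi$ is a sum of independent centered variables bounded by $2$. Its variance is at most $\sum_{s\in U}n_s$.

Take $\lambda=1/(8H)$ and $L=|B(U)|+2\Lambda|U|$. The failure probabilities over all $(U,\xi)$ sum to at most $\sum_{i\ge1}(Se^{-2\Lambda})^i\le e^{-\Lambda}$. Outside this event, every $U$ satisfies
$$\Big\|\sum_{s\in U}E''_s\Big\|_1\le\frac1{8H}\sum_{s\in U}n_s+8H\big(|B(U)|+2\Lambda|U|\big).$$

Apply (11) with $z_s=x_s/n_s\le x_s/(KH^2w_s)$. For the level sets $U_\tau=\{s:z_s>\tau\}$, Proposition 3(ii) gives
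$$\int|B(U_\tau)|\,d\tau=\sum_u\max_{s:\,u\in B_s}z_s\le\frac{\Gamma(1+H\operatorname{res}(x))}{KH^2}.$$
Also $\int|U_\tau|\,d\tau=\sum_sz_s\le1/(KH^2)$, because $w_s\ge1$. Therefore
$$\Big\|\sum_s\frac{x_s}{n_s}E''_s\Big\|_1\le\frac1{8H}+\frac{8\Gamma+16\Lambda}{KH}+\frac{8\Gamma}K\operatorname{res}(x).\tag{13}$$

Add (12) and (13). Since $K=32\Gamma+2400\Lambda$, the sum is at most $1/H+\operatorname{res}(x)/2$. $\square$
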